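# Denoising by Convex Regularizers: Sharp Limits for Regularized Distributional Optimization under Small Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau-Yoshida Variational Transport minimizes a discrepancy from the data plus the expectation of a convex regularizer, and it has been applied to generate clean samples from noisy ones. We ask how close the exact minimizer can be to the clean law in 2-Wasserstein distance. We assume Gaussian noise of small level $\sigma$, exact knowledge of the noisy law, and the best possible convex regularizer.

For a smooth clean density $p$, meaning one with all moments whose logarithm has bounded derivatives of each order at least two, the Kullback–Leibler and Jensen–Shannon discrepancies leave an error of order $\sigma^2$ unless $\Delta p/p$ is convex. The squared Wasserstein discrepancy achieves $O(\sigma^6)$ if and only if $p$ is log-concave. Our main construction shows that the exponent 6 is optimal in every dimension $d\ge2$. Over all isotropic log-concave laws in a fixed dimension $d\ge2$, the worst-case error has order $\sigma^{3/2}$ for all three discrepancies, the same as with no regularizer. The construction also shows that the Brenier map from the Gaussian convolution of a log-concave law back to that law need not be a contraction.

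**Keywords:** distributional optimization · proximal maps · log-concave distributions · Brenier maps

## 1 Introduction

Generative models are often trained on corrupted data, with a regularizer added to remove the corruption. Let $p$ be a clean distribution on $\mathbb R^d$, and let $p_\sigma=p*\mathcal N(0,\sigma^2I)$ be the law of the data. The training problem is

$$\min_{q\in\mathcal P_2(\mathbb R^d)}\ \big\{D(q,p_\sigma)+\mathbb E_{x\sim q}[g(x)]\big\},\tag{1}$$

where $g:\mathbb R^d\to\mathbb R$ is convex. We take $D$ to be the Kullback–Leibler divergence (KL), the Jensen–Shannon divergence (JS), or $\mathrm W=\frac12\mathcal W_2^2$.

Nguyen and Sakurai [1] introduced Moreau-Yoshida Variational Transport (MYVT) for such problems. Their method replaces a weighted regularizer $\alpha g$ by $\alpha g^\lambda$, where $g^\lambda$ is the Moreau–Yosida envelope. Under geodesic strong convexity, they bound the error due to this replacement and prove exponential convergence of the gradient flow. Their experiments use KL and JS to recover signals and images from Gaussian noise.

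Those theorems measure the distance to the solution of (1). The quantity that matters in the experiments is the distance to $p$. We therefore study

$$\mathcal E_D(p,\sigma)=\inf\big\{\mathcal W_2(\pi,p):\ \pi\text{ solves (1) for some convex }g\big\}.\tag{2}$$

The regularizer may depend on both $p$ and $\sigma$. Since $\alpha g^\lambda$ is convex, a lower bound on (2) applies to the solution that MYVT targets for every choice of $g$, $\alpha$ and $\lambda$.

**Contributions.** The table summarizes our results as $\sigma\to0$. "Smooth" refers to the class in Definition 2. In the last row the dimension is fixed, and the worst law may depend on $\sigma$.

| Clean law | $g=0$ | Best $g$, KL or JS | Best $g$, W |
|---|---|---|---|
| Fixed, smooth, not log-concave | $O(\sigma^2)$ | $\asymp\sigma^2$ unless $\Delta p/p$ is convex | $\asymp\sigma^2$ |
| Fixed, smooth, log-concave | $O(\sigma^2)$ | $\asymp\sigma^2$ unless $\Delta p/p$ is convex | $O(\sigma^6)$, sharp for $d\ge2$ |
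| Worst isotropic log-concave, $d\ge2$ | $\asymp\sigma^{3/2}$ | $\asymp\sigma^{3/2}$ | $\asymp\sigma^{3/2}$ |

Both log-concave lower bounds in the last column come from one explicit family, given in Theorem 3. Its planar members are nearly uniform on a disc, with a thin boundary layer in which circular level sets turn into rounded polygons.

## 2 Related Works

The closest result is due to Klartag and Putterman [2]. For every log-concave $p$, they prove that some contraction pushes $p_\sigma$ to $p$. They use the heat-flow construction of Kim and Milman [3], and the statement parallels Caffarelli's contraction theorem for Brenier maps [4].

Problem (1) with $D=\mathrm W$ produces only contractions that are also gradients. Tanana [5] and Lavenant and Santambrogio [6] showed that heat-flow maps need not be gradients, through the failure of certain Hessians to commute. This does not decide whether the Brenier map from $p_\sigma$ to $p$ contracts, and to our knowledge that question was unsettled. We start from the same non-gradient term and bound the error of every contracting gradient map from below. Such maps are also studied in [7, 8].

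Without a convexity requirement, half-denoising recovers smooth laws to order $\sigma^4$ [9, 10]. Liang [11] gives a second-order denoiser that matches moments and densities to order $\sigma^6$. Our upper bound uses an expansion of this kind. What we add is that a convex regularizer realizes it for log-concave laws, and that no convex regularizer can go further in general.

Other recent limitations of proximal maps [12, 13] concern the posterior mean rather than the recovered distribution. A data term that encodes the noise model can deconvolve exactly [14], so our lower bounds are specific to the three discrepancies in (1).

## 3 Preliminaries

### 3.1 Proximal Maps and Optimal Transport

**Definition 1** (Gradient contraction). A gradient contraction is a 1-Lipschitz map $T$ that is the gradient of a convex function. Such a map has the form $T=\mathrm{id}-\nabla h$ with $h$ convex and $C^1$.

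The proximal map $\mathrm{prox}_g(y)=\arg\min_x\{g(x)+\frac12|x-y|^2\}$ is a gradient contraction, and its $h$ is the Moreau–Yosida envelope $g^1$. Minimizing separately for each $y$ shows that the unique solution of (1) with $D=\mathrm W$ is $\mathrm{prox}_g\sharp p_\sigma$.

We use two standard facts [15].

- If $T$ is the gradient of a convex function and $Y$ and $T(Y)$ are square integrable, then $(Y,T(Y))$ is an optimal coupling of its marginals.
- If $\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0$, then $\mathcal W_2(\rho_0,\rho_t)\le\int_0^t\|w_s\|_{L^2(\rho_s)}\,ds$.

### 3.2 Clean Distributions

**Definition 2** (Smooth densities). The class $\mathcal S$ consists of densities $p=e^{-V}$ with finite moments of all orders, such that $V\in C^\infty(\mathbb R^d)$ and $\nabla^jV$ is bounded for each $j\ge2$.

We write $\mathcal L_d$ for the set of all isotropic log-concave densities on $\mathbb R^d$, smooth or not. Isotropic means centered with identity covariance.

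## 4 Limits of Convex Regularization

### 4.1 The KL and JS Discrepancies

With a divergence, the regularizer reweights the noisy law. The required reweighting is governed to first order by $\Delta p/p$, and log-concavity of $p$ does not make this function convex.

**Theorem 1.** *Let $p\in\mathcal S$ and $D\in\{\mathrm{KL},\mathrm{JS}\}$. If $\Delta p/p$ is not convex, there are $c,C>0$, depending on $p$, such that for all small $\sigma$,*

$$c\sigma^2\le\mathcal E_D(p,\sigma)\le\mathcal W_2(p_\sigma,p)\le C\sigma^2.$$

The proof is in Appendix A.1.

### 4.2 The Wasserstein Discrepancy

With $D=\mathrm W$, the regularizer moves mass, and the relevant condition becomes log-concavity.

**Theorem 2.** *Let $p=e^{-V}\in\mathcal S$. The following hold for all small $\sigma$, with constants depending on $p$.*

*(i) If $V$ is not convex, then $c\sigma^2\le\mathcal E_{\mathrm W}(p,\sigma)\le C\sigma^2$.*

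*(ii) If $V$ is convex, there are $K>0$ and an integer $n$ such that*

$$g=\frac{\sigma^2}{2}V+\frac{\sigma^4}{8}\Big(\Delta V-\frac12|\nabla V|^2\Big)+K\sigma^6(1+|x|^2)^n$$

*is convex and $\mathcal W_2(\mathrm{prox}_g\sharp p_\sigma,p)\le C\sigma^6$.*

The proof is in Appendix A.2. Our main result shows that adding further terms to this expansion cannot improve the exponent in general.

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $d\ge2$, let $m\ge m_0$ be an integer, and put $\delta=m^{-2}$. There is $p\in\mathcal S\cap\mathcal L_d$ such that, for every $0<\sigma\le c\delta$ and every gradient contraction $T$,*

$$\mathcal W_2(T\sharp p_\sigma,p)\ge c\,\sigma^6\delta^{-9/2}.$$

*In particular, $\mathcal E_{\mathrm W}(p,\sigma)\asymp\sigma^6$ as $\sigma\to0$, and for $0<\sigma\le c\delta$ the Brenier map from $p_\sigma$ to $p$ is not 1-Lipschitz.*

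The proof is in Appendix A.3. The restriction $d\ge2$ is necessary, because on the line the map of [2] is monotone and hence a gradient contraction.

The obstruction arises as follows. To third order, the potential that undoes the noise contains the integral of $V_rV_{rr}^2$ across the boundary layer. We make this integral concave along flat facets just outside the layer, where the lower-order terms have no curvature to compensate. Restoring convexity then forces a radial error in the layer.

### 4.3 The Worst Log-Concave Distribution

Taking $\delta$ comparable to $\sigma$ in Theorem 3 gives the worst case for $D=\mathrm W$ without smoothness. The two divergences have the same rate.

**Theorem 4.** *Let $d\ge2$ and $D\in\{\mathrm{KL},\mathrm{JS},\mathrm W\}$. There are $c,C>0$, depending only on $d$, such that for all small $\sigma$,*

$$c\sigma^{3/2}\le\sup_{p\in\mathcal L_d}\mathcal E_D(p,\sigma)\le\sup_{p\in\mathcal L_d}\mathcal W_2(p_\sigma,p)\le C\sigma^{3/2}.$$

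The proof is in Appendix A.4. On this class, general contractions achieve error zero [2], whereas proximal maps improve on the identity by at most a constant factor in the worst case.

## 5 Case Studies

**Smoothed sparsity and total variation priors.** Up to an additive constant, let

$$V(x)=\sum_{i=1}^d\sqrt{1+x_i^2}+\sum_{i=2}^d\sqrt{1+(x_i-x_{i-1})^2}.$$

The function $\Delta p/p=|\nabla V|^2-\Delta V$ is bounded. If it were convex, it would be constant, and the constant would be zero because $\int\Delta p=0$. No probability density on $\mathbb R^d$ is harmonic. Hence KL and JS give error of order $\sigma^2$, while W gives $O(\sigma^6)$.

**Perturbed Gaussians.** For Gaussian $p$, the function $g=\log(p_\sigma/p)$ is convex and KL recovers $p$ exactly. Now take $V=|x|^2/2+\varepsilon\cos x_1$ up to a constant, with $0<\varepsilon<1$. Then $\partial_1^2(\Delta p/p)=2\varepsilon x_1\sin x_1+O(1)$, so Theorem 1 applies although $p$ is strongly log-concave.

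**Gaussian mixtures.** The density $\frac12\mathcal N(-a,I)+\frac12\mathcal N(a,I)$ belongs to $\mathcal S$ and is log-concave exactly when $|a|\le1$. Thus $\mathcal E_{\mathrm W}$ is $O(\sigma^6)$ for $|a|\le1$ and has order $\sigma^2$ for $|a|>1$.

## 6 Conclusion

We have determined how accurately the objective behind MYVT can remove small Gaussian noise at the population level. For smooth log-concave laws, a Wasserstein data term permits error $O(\sigma^6)$, and convexity of the regularizer rules out a better general exponent when $d\ge2$. Without smoothness, regularization does not improve the worst-case order over isotropic log-concave laws in these dimensions. We have not treated finite samples, or decided whether a fixed strongly log-concave law in $\mathcal S$ can be recovered exactly once the noise is small enough.

## A Appendix

Throughout, $t=\sigma^2/2$ and $\rho_t=p_\sigma=e^{-V_t}$, so that

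$$\partial_t\rho_t=\Delta\rho_t=-\operatorname{div}(\rho_t\nabla V_t),\qquad \partial_tV_t=\Delta V_t-|\nabla V_t|^2.\tag{3}$$

We write $Z$ for a standard Gaussian vector and put $\langle x\rangle=(1+|x|^2)^{1/2}$. A polynomial in the derivatives of $V$ of order at least one has *weight* $w$ if each monomial contains $w$ differentiations in total.

### A.1 Proof of Theorem 1

We begin with the flow used in [2, 3]:

$$\partial_tR_t=\nabla V_t\circ R_t,\qquad R_0=\mathrm{id}.$$

**Lemma 5** (Heat flow). *Let $p\in\mathcal S$. On some interval $[0,t_0]$, the flow exists, $R_t\sharp p=\rho_t$, and $\partial_t^jR_t=A_j[V_t]\circ R_t$, where $A_j$ has weight $2j-1$. Moreover,*

$$A_1=\nabla V,\qquad A_2=\nabla Q,\qquad A_3=\nabla P-\xi,$$

*where $Q=\Delta V-\frac12|\nabla V|^2$, $\xi=\nabla^2V\,\nabla Q$, and $P$ has weight 4. For some $C$ and $\ell$, the remainder $E_t=R_t-\mathrm{id}-t\nabla V-\frac{t^2}2\nabla Q$ satisfies*

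$$|E_t(x)|+\|\nabla E_t(x)\|\le Ct^3\langle x\rangle^\ell.\tag{4}$$

*Proof.* Integrating $p(x+w)\ge p(x)e^{-\nabla V(x)\cdot w-C|w|^2}$ in $w$ shows that $p$ is bounded. Its derivatives therefore grow at most polynomially, and $\rho_t(x)=\mathbb E\,p(x+\sqrt{2t}Z)$ is positive and smooth up to $t=0$.

Let $W$ have density proportional to $e^{-V(x+w)-|w|^2/4t}$. Differentiation in $x$ expresses $\nabla^jV_t(x)$ as $\mathbb E\nabla^jV(x+W)$ plus a linear combination of joint cumulants, of order at least two, of entries of $\nabla^iV(x+W)$ with $i\ge1$. These entries are Lipschitz in $W$. For small $t$, the law of $W$ is 1-strongly log-concave, so Gaussian concentration bounds their central moments uniformly in $x$ and $t$.

Hence $\nabla^jV_t$ is uniformly bounded for each $j\ge2$, and $|\nabla V_t|\le C\langle x\rangle$. The flow therefore exists, with $\nabla R_t$ bounded and $|R_t|\le C\langle x\rangle$. By (3), $\rho_t(R_t)\det\nabla R_t$ is constant in $t$, so $R_t\sharp p=\rho_t$.

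For any smooth $\psi_t$,

$$\partial_t(\nabla\psi_t\circ R_t)=\big[\nabla(\partial_t\psi_t+\nabla\psi_t\cdot\nabla V_t)-\nabla^2V_t\,\nabla\psi_t\big]\circ R_t.$$

Taking $\psi_t=V_t$ gives $A_2$, and taking $\psi_t=Q[V_t]$ gives $A_3$. By (3), each time derivative raises the weight by two. Taylor's formula in $t$ gives (4). ∎

**Lemma 6** (Optimality conditions). *Let $\pi$ solve (1) with $D\in\{\mathrm{KL},\mathrm{JS}\}$. After adding a constant to $g$,*

$$\pi=U(g)\,p_\sigma+\pi^s,\qquad \pi^s\big(\{g>-\tfrac12\log2\}\big)=0,$$

*where $\pi^s\ge0$ is singular, $U(z)=e^{-z}$ for KL, and $U(z)=1/(2e^{2z}-1)$ for JS.*

*Proof.* Write $\pi=u\,p_\sigma+\pi^s$. The divergence equals $\int f(u)p_\sigma+f'(\infty)\pi^s(\mathbb R^d)$, with $f'(u)=\log u$ for KL and $f'(u)=\frac12\log\frac{2u}{1+u}$ for JS. Put $\kappa=g+f'(u)$, setting $u=\infty$ on a null set that carries $\pi^s$.

Suppose that $\kappa\ge a$ on a bounded set $A$ with $\pi(A)>0$, and $\kappa\le b<a$ on a bounded set $B$ with $p_\sigma(B)>0$. Consider $\pi-\varepsilon\pi(\cdot|A)+\varepsilon p_\sigma(\cdot|B)$. By convexity of $f$ and monotone convergence, the objective has right derivative at most $b-a<0$ at $\varepsilon=0$, which is impossible. Thus

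$$\operatorname{ess\,sup}_\pi\kappa\le\operatorname{ess\,inf}_{p_\sigma}\kappa.$$

Since $f'(0)=-\infty$, we get $u>0$ almost everywhere. Therefore $\kappa$ is almost everywhere constant, and we normalize the constant to zero. This gives $u=U(g)$, and $g\le-f'(\infty)$ holds $\pi^s$-almost everywhere. ∎

*Proof of Theorem 1.* The upper bounds follow from the choice $g=0$ and from $\|R_t-\mathrm{id}\|_{L^2(p)}\le Ct$.

If the lower bound fails, there are solutions with $\mathcal W_2(\pi,p)=o(t)$ along a sequence $t\to0$. Normalize their regularizers as in Lemma 6. For $\chi\in C_c^\infty$ with $\chi\ge0$ and $\int\chi=1$, the functions $\chi/\rho_t$ are uniformly Lipschitz. Hence

$$\int\frac{\chi}{\rho_t}\,d\pi=1-t\int\chi\,\frac{\Delta p}{p}+o(t),\tag{5}$$

uniformly over bounded translations of $\chi$.

Suppose $g(x)=M>0$. By convexity, $g\ge M$ on a half-space whose boundary contains $x$. Placing a translate of $\chi$ in that half-space gives $U(M)\ge1-Ct$. Thus $g\le Ct$ on each compact set.

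If instead $g\le-M<0$ on the support of a fixed $\chi$, then (5) gives $U(-M)\le1+Ct$. So some point $x_t$ of that support has $g(x_t)\ge-Ct$. The inequality $g(x)\ge2g(x_t)-g(2x_t-x)$ now shows that $|g|\le Ct$ on each compact set.

On such a set, for small $t$, we have $\pi^s=0$ and $U(g)=1+U'(0)g+O(t^2)$. By (5), the convex functions $|U'(0)|\,g/t$ converge to $\Delta p/p$ in distributions. Hence $\Delta p/p$ is convex, a contradiction. ∎

### A.2 Proof of Theorem 2

The next lemma is a version of the stability argument of Manole et al. [16].

**Lemma 7** (Stability). *Let $\bar R=\mathrm{id}+\nabla\bar g$, where $\bar g\in C^2$ and $\|\nabla^2\bar g\|\le\frac12$. For square-integrable $X\sim p$ and $Y\sim\nu$ on one probability space, and any gradient contraction $T$,*

$$\|T-\bar R^{-1}\|_{L^2(\nu)}\le\sqrt3\,\Big(\mathcal W_2(T\sharp\nu,p)+2\|Y-\bar R(X)\|_{L^2}\Big).$$

*Proof.* Put $\Psi=\frac12|\cdot|^2+\bar g$ and $\Gamma(x,y)=\Psi(x)+\Psi^*(y)-x\cdot y$. Taylor's formula gives

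$$\tfrac14|x-\bar R^{-1}(y)|^2\le\Gamma(x,y)\le\tfrac34|x-\bar R^{-1}(y)|^2.$$

The coupling $(T(Y),Y)$ is optimal, so it minimizes $\mathbb E\Gamma$ among couplings with the same marginals. Choose $X'\sim T\sharp\nu$ with $\|X'-X\|_{L^2}=\mathcal W_2(T\sharp\nu,p)$. Comparison with $(X',Y)$ gives

$$\|T(Y)-\bar R^{-1}(Y)\|_{L^2}\le\sqrt3\,\|X'-\bar R^{-1}(Y)\|_{L^2}.$$

The claim follows from the triangle inequality, since $\bar R^{-1}$ is 2-Lipschitz. ∎

*Proof of Theorem 2.* (i) The choice $g=0$ gives the upper bound. Suppose that gradient contractions $T=\mathrm{id}-\nabla h$ have error $o(t)$ along a sequence $t\to0$. Apply Lemma 7 with $\bar g=tV$ and $Y=R_t(X)$. By (4), $\|Y-\bar R(X)\|_{L^2}=O(t^2)$, so

$$\|\nabla h/t-\nabla V\circ\bar R^{-1}\|_{L^2(\rho_t)}\to0.$$

Thus $\nabla h/t\to\nabla V$ in $L^2_{\mathrm{loc}}$. Each $h$ is convex, so $V$ is convex, a contradiction.

(ii) Convolution preserves log-concavity, so $V_t$ is convex. For a unit vector $e$,

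$$\partial_t|\nabla R_t\,e|^2=2\,\nabla^2V_t(R_t)[\nabla R_t\,e,\nabla R_t\,e]\ge0.$$

Hence $|\nabla R_t\,e|\ge1$, which is the expansion property used in [2, 3].

Let $\mu$ be the least eigenvalue of $t\nabla^2V(x)+\frac{t^2}2\nabla^2Q(x)$. Taking $e$ to be a corresponding eigenvector and using (4), we get $|1+\mu|\ge1-Ct^3\langle x\rangle^\ell$. After enlarging $\ell$, we also have $|\mu|\le Ct\langle x\rangle^\ell$.

If $\mu\ge-1$, the first inequality gives $\mu\ge-Ct^3\langle x\rangle^\ell$. If $\mu<-1$, then $|\mu|\le|\mu|^3\le Ct^3\langle x\rangle^{3\ell}$. Since $\nabla^2\langle x\rangle^{2n}\succeq2n\langle x\rangle^{2n-2}I$, the stated $g$ is convex when $2n-2\ge3\ell$ and $K$ is large.

Finally, $\mathrm{prox}_g$ is 1-Lipschitz and sends $x+\nabla g(x)$ to $x$. Therefore

$$|\mathrm{prox}_g(R_t(x))-x|\le|R_t(x)-x-\nabla g(x)|\le Ct^3\langle x\rangle^{2n}.$$

Taking the $L^2(p)$ norm finishes the proof. ∎

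### A.3 Proof of Theorem 3

We first work in the plane, with polar coordinates $(r,\theta)$ and unit vectors $e_r,e_\theta$. All constants are independent of $m$ and $t$. We take $m$ large and $t/\delta^2$ small.

**Step 1: The density.** Fix a smooth even probability density $\eta$, supported on $[-1,1]$, with $\eta'<0$ on $(0,1)$. Let $v''=\eta$ and $v=0$ on $(-\infty,-1]$. Then $v(z)=z$ for $z\ge1$, and $v'(-z)=1-v'(z)$. Define

$$H(\theta)=\int\eta(s)\max_{i\in\mathbb Z}\cos\Big(\theta-\frac{s+2\pi i}{m}\Big)\,ds,\qquad N=rH(\theta),\qquad k=\frac{2(1-H)}{\delta}.$$

The function $N$ is an average of maxima of linear functions. It is therefore convex, and $N\le r$. The function $k$ is a mollification, at scale $1/m$, of a function with values in $[0,\pi^2]$. Hence

$$0\le k\le10,\qquad |k^{(l)}|\le C_l\,m^l.\tag{6}$$

For $|\theta|\le2/m$, the maximum is attained at $i=0$, so

$$H(\theta)=c_m\cos\theta,\qquad c_m=\int\eta(s)\cos(s/m)\,ds.\tag{7}$$

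Put

$$z=\frac{r-1}{\delta},\qquad \tilde z=z-rk(\theta)=\frac{2N-r-1}{\delta},\qquad V=v(z)+v(\tilde z)+\text{const},$$

with the constant chosen so that $p=e^{-V}$ has mass one. Since $\tilde z\le z$, the function $V$ is constant on the disc $\{z\le-1\}$. Elsewhere,

$$\nabla^2V=\eta(z)(\nabla z)^{\otimes2}+\eta(\tilde z)(\nabla\tilde z)^{\otimes2}+\frac{v'(z)-v'(\tilde z)}{\delta}\nabla^2r+\frac{2v'(\tilde z)}{\delta}\nabla^2N\succeq0.$$

Thus $p$ is smooth and log-concave.

On $\{z\ge12\}$ we have $\tilde z\ge1$, so $V=2N/\delta+\text{const}$. By (7), $V$ is affine on the facet

$$\mathcal F=\{z>12,\ |\theta|<2/m\}.$$

The normalizing constant is bounded and $v(z)\ge z_+$, so

$$p(\{z\ge-1\})\le C\delta,\qquad \rho_t\ge c\ \text{ on }\{|z|\le14\}.\tag{8}$$

The second bound holds because $p\ge c$ on $\{z\le15\}$, and $\sqrt{2t}|Z|\le\delta$ with probability bounded below.

By (6), in the layer $\{-1\le z\le12\}$ the function $V$ has uniformly bounded derivatives in the variables $(z,m\theta)$. Thus $|\partial_r^j\partial_\theta^lV|\le C\delta^{-j-l/2}$ there, and the chain rule gives

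$$\nabla^jV=(\partial_r^jV)\,e_r^{\otimes j}+O(\delta^{-j+1/2})\qquad(-1\le z\le12).\tag{9}$$

Outside the layer, $V=2r/\delta-rk(\theta)+\text{const}$, so

$$|\nabla V|\le C\delta^{-1},\qquad |\nabla^jV|\le C_j\delta^{-j/2}\quad(j\ge2,\ z\ge12).\tag{10}$$

In particular, $|\nabla^jV|\le C_j\delta^{-j}$ everywhere for $j\ge1$, and $p\in\mathcal S$.

**Step 2: A concave integral.** Let

$$J(\theta)=\int_0^\infty V_rV_{rr}^2\,dr.$$

We claim that, for some fixed $a\in(0,\frac12)$,

$$|J'|\le C\delta^{-9/2},\qquad J''(\theta)\le-c\,\delta^{-5}\quad\text{for }|\theta|\le2a/m.\tag{11}$$

With $b=1-\delta k$, we have $\tilde z=bz-k$. Hence $J=\delta^{-4}\mathcal J(k(\theta),\delta)$, where

$$\mathcal J(k,\delta)=\int\big[v'(z)+b\,v'(bz-k)\big]\big[\eta(z)+b^2\eta(bz-k)\big]^2dz.$$

This function is smooth up to $\delta=0$. Together with (6), this gives the bound on $J'$.

At $\delta=0$, the reflection $z\mapsto k-z$ preserves the second bracket and replaces the first by 2 minus itself. Therefore

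$$\mathcal J(k,0)=\int[\eta(z)+\eta(z-k)]^2dz=2\|\eta\|_{L^2}^2+2(\eta*\eta)(k).$$

For $0<k<1$ it follows that

$$\partial_k\mathcal J(k,0)=2\int_0^1\eta'(s)\big[\eta(k-s)-\eta(k+s)\big]\,ds<0.$$

Put $k_0=\int s^2\eta(s)\,ds\in(0,1)$. By (7), for $|\theta|\le2a/m$,

$$k=k_0+O(a^2+\delta),\qquad k''\ge\delta^{-1},\qquad (k')^2\le16a^2\delta^{-1}.$$

Since $J''=\delta^{-4}\big[\partial_k\mathcal J\,k''+\partial_k^2\mathcal J\,(k')^2\big]$, choosing $a$ small and then $m$ large proves (11).

**Step 3: A gradient map close to the heat flow.** With $Q,P,\xi$ as in Lemma 5, define

$$\phi(r,\theta)=\frac12V_{rr}^2-\int_0^r(V_rV_{rr}^2)(s,\theta)\,ds,\qquad \bar g=tV+\frac{t^2}2Q+\frac{t^3}6(P-\phi),$$

and put $\bar R=\mathrm{id}+\nabla\bar g$.

The function $\phi$ vanishes on $\{z\le-1\}$ and equals $-J(\theta)$ on $\{z\ge12\}$. In the layer, $\delta^4\phi$ has bounded derivatives in $(z,m\theta)$. Consequently,

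$$|\nabla\bar g|\le Ct/\delta\le\delta/2,\qquad \|\nabla^2\bar g\|\le Ct/\delta^2\le\tfrac12.\tag{12}$$

We have $\xi=\nabla^2V\,\nabla\Delta V-(\nabla^2V)^2\nabla V$. In the layer, (9) gives

$$\xi=(V_{rr}V_{rrr}-V_rV_{rr}^2)\,e_r+O(\delta^{-9/2})=\phi_r\,e_r+O(\delta^{-9/2}).$$

On $\{z\ge12\}$, (10) gives $\xi=O(\delta^{-3})$, and $\phi_r=0$. Also $|\phi_\theta|\le C\delta^{-9/2}$ everywhere, and both $\xi$ and $\nabla\phi$ vanish on $\{z\le-1\}$. By (8),

$$\|\xi-\nabla\phi\|_{L^2(p)}\le C\delta^{-4}.\tag{13}$$

Next we bound the fourth-order term. Let $X\sim p$ be independent of $Z$. For each multi-index $\gamma\ne0$,

$$\frac{\partial^\gamma\rho_s}{\rho_s}(y)=\mathbb E\Big[\frac{\partial^\gamma p}{p}(X)\ \Big|\ X+\sqrt{2s}Z=y\Big],\qquad \Big|\frac{\partial^\gamma p}{p}\Big|\le C_\gamma\delta^{-|\gamma|}\mathbf 1_{\{z\ge-1\}}.$$

The ratio on the left is therefore bounded by $C\delta^{-|\gamma|}$. By Jensen's inequality and (8), its $L^2(\rho_s)$ norm is at most $C\delta^{1/2-|\gamma|}$. In particular, $\nabla V_s$ is Lipschitz uniformly in $s$, so the flow and the identities of Lemma 5 extend to all times.

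Each component of $A_4[V_s]$ is a linear combination of products of these ratios, with total order 7. Bounding one factor in $L^2$ and the others uniformly gives $\|A_4[V_s]\|_{L^2(\rho_s)}\le C\delta^{-13/2}$. Taylor's formula and (13) now yield

$$\|R_t-\bar R\|_{L^2(p)}\le C\big(t^3\delta^{-4}+t^4\delta^{-13/2}\big)=Ct^3\delta^{-9/2}\big(\delta^{1/2}+t/\delta^2\big).\tag{14}$$

**Step 4: A linear test for convexity.** Let $\beta(\theta)=\beta_0(m\theta)$. Here $\beta_0$ is a fixed nonzero smooth $2\pi$-periodic function with values in $[0,1]$, supported in $[-a,a]+2\pi\mathbb Z$. For $s\in[0,1]$, put $r_-=1-(2+s)\delta$ and $r_+=1+(13+s)\delta$. For smooth $\psi$, define

$$L\psi=r^2\,\nabla^2\psi[e_\theta,e_\theta]=\psi_{\theta\theta}+r\psi_r,$$

$$\Lambda(\psi)=\int_0^1\!\!\int_0^{2\pi}\Big[\beta\,L\psi(r_+,\theta)+(1-\beta)\,L\psi(r_-,\theta)\Big]\,d\theta\,ds.$$

Then $\Lambda(\psi)\ge0$ whenever $\psi$ is convex. Two integrations by parts in $\theta$ give

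$$\Lambda(\psi)=\int_0^1\!\!\int_0^{2\pi}\Big[\beta''\!\int_{r_-}^{r_+}\!\psi_r\,dr+\beta\,r_+\psi_r(r_+,\theta)+(1-\beta)\,r_-\psi_r(r_-,\theta)\Big]\,d\theta\,ds.$$

This formula extends $\Lambda$ to $C^1$ functions, and mollification shows that it remains nonnegative on convex ones. We have $|\beta''|\le C/\delta$, and the annulus $\{|z|\le14\}$ has area $O(\delta)$. By Cauchy–Schwarz and (8),

$$|\Lambda(\psi)|\le\frac C\delta\int_{\{|z|\le14\}}|\nabla\psi|\le C\delta^{-1/2}\|\nabla\psi\|_{L^2(\rho_t)}.\tag{15}$$

The inverse of $\bar R$ is the gradient of a convex conjugate, so we may write $\bar R^{-1}=\mathrm{id}-\nabla\bar h$. On $\{z\le-1\}$, $\bar R$ is the identity. The circles of radius $r_-$ therefore contribute nothing to $\Lambda(\bar h)$.

Now let $y$ have radius $r_+$ and angle $|\theta|\le a/m$, and put $x=\bar R^{-1}(y)$. By (12), $|x-y|\le\delta/2$. Thus $x\in\mathcal F$, and its angle is at most $2a/m$ in absolute value. On $\mathcal F$, the function $V$ is affine and $Q,P$ are constant, so

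$$\nabla^2\bar g(x)=\frac{t^3}6\Big(J''\,(\nabla\theta)^{\otimes2}+J'\,\nabla^2\theta\Big)(x).$$

Since $1-(1+u)^{-1}\le u$ for $u>-1$,

$$\nabla^2\bar h(y)=I-\big(I+\nabla^2\bar g(x)\big)^{-1}\preceq\nabla^2\bar g(x).$$

For large $m$, we have $(\nabla\theta(x)\cdot e_\theta(y))^2\ge\frac12$. Hence (11) gives $L\bar h(y)\le-ct^3\delta^{-5}$. By rotational symmetry the same holds on all $m$ facets. As $\int_0^{2\pi}\beta\,d\theta$ is a positive constant, $\Lambda(\bar h)\le-ct^3\delta^{-5}$.

Applying (15) to $h-\bar h$, we conclude that every convex $C^1$ function $h$ satisfies

$$\|\nabla h-\nabla\bar h\|_{L^2(\rho_t)}\ge c\,t^3\delta^{-9/2}.\tag{16}$$

**Step 5: Conclusion.** Let $T=\mathrm{id}-\nabla h$ be a gradient contraction. Apply Lemma 7 with $Y=R_t(X)$. By (14) and (16),

$$\mathcal W_2(T\sharp\rho_t,p)\ge t^3\delta^{-9/2}\big(c-C\delta^{1/2}-Ct/\delta^2\big).$$

For $m$ large and $t/\delta^2$ small, this is the required bound in the plane.

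The density $p$ is invariant under rotation by $2\pi/m$, so it is centered with covariance $\tau^2I$. As $m\to\infty$ it approaches the uniform law on the unit disc, and $\tau^2\to\frac14$.

For $d>2$, take its product with $\mathcal N(0,\tau^2I_{d-2})$. In the added variables, the linear map $x'\mapsto\sqrt{1+\sigma^2/\tau^2}\,x'$ sends the clean law exactly to the noisy one. Append this map to both $R_t$ and $\bar R$. The Hessian bound in (12) and the estimate (14) persist. For convex $h$ on $\mathbb R^d$, apply (16) to $h(\cdot,y')$ for each $y'$ and integrate the square. Lemma 7 then gives the same lower bound.

Finally, dilation by $1/\tau$ makes the law isotropic. Conjugation by a dilation preserves gradient contractions, so only the absolute constants change. ∎

### A.4 Proof of Theorem 4

**Upper bound.** The middle inequality follows from $g=0$. By (3) and Section 3.1,

$$\mathcal W_2(p_\sigma,p)\le\int_0^tI(\rho_s)^{1/2}ds,\qquad I(\rho)=\int\frac{|\nabla\rho|^2}{\rho}.$$

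It suffices to prove $I(p_\sigma)\le C/\sigma$ for all $\sigma>0$, since the integral is then $O(t^{3/4})$. We use that Fisher information is convex and 1-homogeneous, and hence subadditive under mixtures.

First let $u=\mathbf 1_{[a,b]}*\gamma$ on the line, where $\gamma$ is the standard normal density. If $b-a\le1$, subadditivity gives $I(u)\le1$. Otherwise, $u'(x)=\gamma(x-a)-\gamma(x-b)$ and $u(x)\ge\gamma(x-e)\exp(-|x-e|-\frac12)$ for each endpoint $e\in\{a,b\}$. Thus

$$I(u)\le2\int\gamma(w)\exp(|w|+\tfrac12)\,dw.$$

By scaling, the indicator of any interval, smoothed at level $\sigma$, has information at most $C/\sigma$.

On each line parallel to the $i$-th axis, the superlevel sets of $p$ are intervals. So $p$ is a mixture of their indicators, with total weight $\sup_{x_i}p$. Smoothing in the other coordinates can only decrease the information in direction $i$. Therefore

$$\int\frac{(\partial_ip_\sigma)^2}{p_\sigma}\le\frac C\sigma\int_{\mathbb R^{d-1}}\sup_{x_i}p.$$

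Every $p\in\mathcal L_d$ satisfies $p(x)\le C_de^{-c_d|x|}$ [17], which bounds the last integral uniformly.

**Lower bound for W.** Apply Theorem 3 with $m=\lfloor\sqrt{c/\sigma}\rfloor$. Then $\sigma\le c\delta$ and $\delta\asymp\sigma$, so the error is at least a constant times $\sigma^{3/2}$.

**Lower bound for KL and JS.** Up to a fixed dilation, we may take $p$ uniform on $[-1,1]^d$. Suppose that solutions satisfy $\mathcal W_2(\pi,p)=o(\sigma^{3/2})$ along a sequence $\sigma\to0$, and normalize $g$ as in Lemma 6.

Fix a small $a>0$, and put $A=[1-\sigma,1]\times[-a,a]^{d-1}$. For each fixed $\varepsilon>0$, Markov's inequality shows that an optimal coupling moves only $o(\sigma)$ mass farther than $\varepsilon\sigma$. Hence $\pi(A)\ge(1-o(1))\,p(A)$. On the other hand, $p_\sigma\le\mathbb P(Z_1\le1)\,p\le0.85\,p$ on $A$.

Choose $z_0$ with $U(z_0)=1.1$. For both divergences, $z_0>-\frac12\log2$. If $g\ge z_0$ on $A$, Lemma 6 would give $\pi(A)\le0.935\,p(A)$. So the convex set $\{g<z_0\}$ meets $A$ for small $\sigma$.

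Likewise, this set meets the corresponding box at each of the $2d$ face centers. If $a$ is small enough in terms of $d$, it therefore contains a fixed ball $B$ about the origin. Then $\pi(B)\ge1.1\,p_\sigma(B)\to1.1\,p(B)$, which contradicts $\pi\to p$. ∎
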